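# A Critical Budget for Bayesian Optimization with Unknown Evaluation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When evaluation costs are unknown, budgeted Bayesian optimization (BO) must learn them with the same money it needs for optimizing. The standard model places independent Gaussian process priors on the objective and the log-cost. Its optimal value is defined by an intractable dynamic program. We determine this value in high dimension, for smooth isotropic priors on a ball. Divided by the expected global maximum, it converges to the largest probability with which a policy can keep evaluating indefinitely without exhausting its budget. This probability is positive for every budget, whereas cost-agnostic policies and fixed truncations of the dynamic program obtain a vanishing fraction of the maximum. When the variance $\sigma^2$ of the log-cost is small, the probability rises sharply from zero to one at a *critical budget* that depends on neither the dimension nor the objective. On large balls, the critical budget is asymptotically $2/\sigma^2$ median costs for the squared exponential kernel, and lies between $2/\sigma^2$ and $10/(3\sigma^2)$ for the Matérn 5/2 kernel. Finally, above a dimension-free budget, a simple comparison-based policy has a bounded approximation ratio in every dimension, even when costs are noisy and bounded below.

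## 1 Introduction

Bayesian optimization is used when each evaluation of an objective requires something expensive, such as training a model or running a simulation. The price often depends on the point evaluated and is discovered only when it is paid. Astudillo et al. (2021) formulated this problem as a Markov decision process (MDP) with a hard budget, using Gaussian process (GP) priors for the objective $f$ and the log-cost $\ln c$. They identified a new trade-off: an evaluation may be worth making for what it reveals about cheap regions, but this information is also charged to the budget.

They proved that expected improvement (EI) and EI per unit of cost (EI-PUC) have unbounded approximation ratios, and proposed a look-ahead method based on truncating the MDP. Their counterexamples, however, have independent values and known costs. This leaves open the question that motivates the model. *Under the GP priors used in practice, what does the optimal policy achieve, and how much of that comes from learning the cost?*

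We show that in high dimension nearly all of it does. Measure costs in units of their prior median, and let $\sigma^2$ be the prior variance of $\ln c$. With $n$ evaluations, a policy can find points whose log-cost is of order $-\sigma\sqrt n$, provided the dimension exceeds $n$. If it always searches from such points, its total bill behaves like

$$\int_0^\infty e^{-\sigma\sqrt n}\,dn=\frac{2}{\sigma^2}.$$

Cost learning can therefore finance itself. It eventually uncovers a cheap slice of the domain that is large enough to contain a near-maximizer of $f$.

**Main Contributions.**

- We identify the high-dimensional limit of the optimal value (Theorem 1). It is the value of a problem that involves only the costs.
- We show that EI and every fixed truncation of the MDP lose a factor of order at least $\sqrt d$ in dimension $d$, under stationary priors and at every fixed budget (Corollary 1).
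- We prove a sharp threshold in the budget and locate it, with the exact constant for the squared exponential kernel on large domains (Theorem 2). The lower bound and the sharpness come from two inequalities valid for every centered Gaussian log-cost prior (Proposition 1).
- We give a linear-size, comparison-based policy that, above a dimension-free budget, is within a constant factor of the best policy that knows the cost function in advance (Theorem 3).

Section 2 discusses earlier work. Section 3 gives the model and the results on the optimal value, and Section 4 constructs the policies. Section 5 states the limitations. Complete proofs are in the appendices.

## 2 Related Work

Cost-aware BO commonly divides an acquisition function by a predicted cost (Snoek et al., 2012). Lee et al. (2020) reduce the weight of the cost as the budget is spent. Lee et al. (2021) and Astudillo et al. (2021) plan several steps ahead. These methods come without guarantees relative to the optimal policy.

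The closest guarantees are those of Xie et al. (2024, 2026). The first work proves that a Gittins index policy is optimal for independent objective values and a budget imposed in expectation. In that setting, random costs can be replaced by their means. The second allows correlated priors and proves that a stopping rule does no worse than stopping immediately. Approximation algorithms for hard budgets are known for stochastic knapsack, probing and budgeted bandit problems (Dean et al., 2008; Gupta et al., 2011; Fu et al., 2018; Guha, 2026). They assume independent alternatives, so paying for one reveals nothing about the price of another. The effect studied here arises entirely from such correlation.

Several of our tools come from other areas. Optimizing a Gaussian landscape by mutually orthogonal steps is central to Subag (2021), and Benning and Döring (2024) use Gaussian conditioning to analyze gradient methods on isotropic fields. The determinant argument in Lemma 3 follows DeVore et al. (2013). Proposition 1(b) is a sequential form of the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). Its proof draws on the tensorization of Bobkov (1997) and on the idea of realizing concentration of measure by online perturbations (Etesami et al., 2020).

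## 3 Budgeted Bayesian Optimization in High Dimension

### 3.1 MDP Formulation

The domain is the closed ball of radius $R$ about the origin in $\mathbb R^d$. The objective $f$ and the log-cost $g=\ln c$ are independent centered GPs with covariances $K_f(|x-x'|^2)$ and $\sigma^2K_c(|x-x'|^2)$, where $\sigma>0$. We assume that both have continuously differentiable sample paths and that each kernel has the form

$$K(\rho)=\mathbb E\big[e^{-A\rho}\big],\qquad A>0,\quad \mathbb E[A]<\infty,\quad \mathbb E[1/A]<\infty .$$

Write $\kappa=-2K_c'$ and $\kappa_f=-2K_f'$. These functions are positive and decreasing. For the cost kernel, let

$$\chi=\mathbb E[A]\,\mathbb E[1/A].$$

The squared exponential kernel has constant $A$, so $\chi=1$. For a Matérn kernel of smoothness $\nu>1$, the variable $1/A$ is gamma distributed with shape $\nu$, so $\chi=\nu/(\nu-1)$. Astudillo et al. (2021) use $\nu=5/2$.

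The kernels and $R$ stay fixed as $d$ grows. Length scales are thus proportional to the diameter of the domain, as recommended by Hvarfner et al. (2024).

The initial data are one free evaluation at $x_0=0$. A policy $\pi$ then chooses $x_1,x_2,\dots$ adaptively, observing $f(x_n)$ and $c(x_n)$ each time. With budget $B$, its number of completed evaluations and its value are

$$N_B=\max\Big\{n:\sum_{i=1}^n c(x_i)\le B\Big\},\qquad V_d^\pi(B)=\mathbb E\Big[\max_{0\le n\le N_B}f(x_n)-f(0)\Big].$$

Let $V_d^*(B)$ be the supremum over policies, and let $V_d^{\rm known}(B)$ be the supremum over policies that are told $g$ in advance. Both are at most $M_d=\mathbb E\max_x f(x)$, which is of order $\sqrt d$ (Lemma 3).

### 3.2 The Optimal Value

Consider a policy whose only aim is to keep evaluating. Define

$$p_N(B)=\sup_{d}\,\sup_\pi\,\mathbb P(N_B\ge N),\qquad p(B)=\lim_{N\to\infty}p_N(B).$$

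We call $p(B)$ the *survival probability*. It is nondecreasing in $B$. It does not depend on $K_f$, since observations of $f$ act here only as independent randomization.

**Theorem 1.** *For every $B>0$,*

$$0<p(B-)\le\liminf_{d\to\infty}\frac{V_d^*(B)}{M_d}\le\limsup_{d\to\infty}\frac{V_d^*(B)}{M_d}\le p(B).$$

*In particular, $V_d^*(B)/M_d\to p(B)$ for all $B$ outside a countable set.*

*Sketch of Proof.* A run with boundedly many evaluations gains $O(1)$, which gives the upper bound. Conversely, a policy that survives for a long time has found a very cheap point. There it can afford to measure many partial derivatives of $g$, and these identify cheaper points still. Repeating this step yields a slice of codimension $O(\sqrt d)$ that passes near the origin and on which polynomially many evaluations cost $o(1)$ in total. That many evaluations suffice to locate a near-maximizer of $f$. ∎

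The policy in this proof ignores the objective until its last phase, and spends a vanishing part of the budget on that phase.

### 3.3 Contrast with Cost-Agnostic Methods and Truncation

Call a policy *cost-agnostic* if its sequence of points is independent of the costs. EI is an example. Let $V_{d,N}(B)$ be the optimal value when only the first $N$ evaluations count. This is the truncated problem of Astudillo et al. (2021).

**Corollary 1.** *Fix $B>0$. As $d\to\infty$, $V_d^*(B)=\Theta(\sqrt d)$ and $V_d^{\rm known}(B)/M_d\to1$. In every dimension, every cost-agnostic policy $\pi$ and every truncation satisfy*

$$V_d^\pi(B)\le\sqrt{2+4Be^{\sigma^2/2}},\qquad V_{d,N}(B)\le\sqrt{2N+2}.$$

At its continuity points, $p(B)$ is therefore also the limiting ratio between the optimal values with unknown and known costs. The truncation needs $N=\Omega(d)$ to capture a constant fraction of the optimal value, although the budget pays for only $B$ evaluations of median cost.

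### 3.4 The Critical Budget

Define the *critical budget* $B^*=\inf\{B:p(B)\ge1/2\}$, and let $\Phi$ be the standard normal cdf.

**Theorem 2.**

*(a) We have $0<B^*<\infty$, and for every $t>0$,*

$$p(e^{-\sigma t}B^*)\le\Phi(-t),\qquad p(e^{\sigma t}B^*)\ge\Phi(t).$$

*(b) For every $R$, we have $\liminf_{\sigma\to0}\sigma^2B^*\ge2$ and $\limsup_{\sigma\to0}\sigma^2B^*<\infty$. Moreover,*

$$\limsup_{R\to\infty}\ \limsup_{\sigma\to0}\ \sigma^2B^*\le2\chi.$$

*(c) If $p$ is defined with the cubes $[-\frac12,\frac12]^d$ in place of balls, then (a) holds and every limit point of $\sigma^2B^*$ as $\sigma\to0$ lies in $[2,2\chi]$.*

Together with Theorem 1, part (a) says that changing the budget by a factor $e^{O(\sigma)}$ takes the limiting optimal value from almost none of the global maximum to almost all of it. The constants $2$ and $2\chi$ agree for the squared exponential kernel. For the Matérn 5/2 kernel they are $2$ and $10/3$.

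The lower bound and the sharpness require no geometry.

**Proposition 1.** *Let $g$ be any centered GP with continuous covariance and variance at most $\sigma^2$ on a compact domain. Let $q_N(B)=\sup_\pi\mathbb P(N_B\ge N)$, and let $\xi_0,\xi_1,\dots$ be independent standard normal variables. Then*

*(a)* $\displaystyle q_N(B)\le\mathbb P\Big(\sum_{n=1}^N e^{-\sigma\sqrt{\xi_0^2+\dots+\xi_n^2}}\le B\Big)$,

*(b)* $\displaystyle q_N(e^{\sigma t}B)\ge\Phi\big(\Phi^{-1}(q_N(B))+t\big)$ *for every $t\ge0$.*

Part (a) limits how fast any policy can lower its costs. Part (b) converts a policy that survives by luck into one that survives reliably with a larger budget.

## 4 Self-Financing Cost Descent

### 4.1 Finding a Cheap Slice

Suppose that all queries so far were chosen from cost data and involve only a fixed set $I$ of coordinates. Let $y$ be a point determined by those data and supported on $I$. Let $J$ be a fixed block of $k$ other coordinates. For each $i\in J$, we measure a *contrast* $D_i$, using one of two methods throughout the block.

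- A *derivative contrast* is $D_i=\partial_ig(y)$. Once $y$ has been evaluated, it takes one nearby evaluation, at a cost close to $c(y)$. Appendix A justifies treating it as exact. Set $\gamma=\kappa(4R^2)/\sqrt{\kappa(0)}$.
- A *wide contrast*, available when $|y|\le R/2$, is the observed log-cost at $y+\frac R2e_i$ minus that at $y-\frac R2e_i$. Each observation may include independent $N(0,\tau^2)$ noise. Set $\gamma=R\kappa(4R^2)\,\sigma/\sqrt{2(\sigma^2+\tau^2)}$.

Given a length $\eta\in(0,R]$, define the *offset*

$$u=-\frac{\eta}{\sqrt k}\sum_{i\in J}\operatorname{sign}(D_i)\,e_i .$$

**Proposition 2.** *Let $z$ be supported outside $I\cup J$, with $\eta^2+|z|^2\le R^2$. It may depend on $D$ and on $f$. Then*

$$\mathbb E\,e^{g(u+z)}\le\exp\Big(\sigma^2-\gamma\sigma\eta\sqrt{k/2}\Big).$$

One offset thus lowers the expected cost throughout a slice of the domain.

The *doubling descent* repeats this construction with $\eta=R/2$ and block sizes $k,2k,4k,\dots$. It measures each block at the offset produced by the previous one. An offset from a block of size $k'$ is used for at most $4k'$ evaluations, and

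$$4k'e^{-\gamma\sigma R\sqrt{k'/8}}\le8\int_{k'/2}^{k'}e^{-\gamma\sigma R\sqrt{t/8}}\,dt.$$

The expected sum of $e^g$ over all evaluations after the first block is therefore at most

$$\Lambda(k):=8e^{\sigma^2}\int_{k/2}^\infty e^{-\gamma\sigma R\sqrt{t/8}}\,dt\le\frac{128\,e^{\sigma^2}}{(\gamma\sigma R)^2}.\tag{1}$$

This holds however many blocks are used. For fixed parameters, $\Lambda(k)=e^{-\Omega(\sqrt k)}$ as $k\to\infty$.

### 4.2 A Policy with a Bounded Approximation Ratio

Under a log-GP prior, the cheapest points become arbitrarily cheap as $d$ grows. Real evaluations have overheads, and their costs are noisy. In this subsection, an evaluation at $x$ therefore costs

$$c_0+e^{g(x)+\tau\varepsilon},$$

where $\varepsilon$ is a fresh standard normal variable, $c_0,\tau\in[0,1]$ and $\sigma\le1$.

Let $m=\min\{d,B/c_0\}$, with $m=d$ if $c_0=0$. If $m<12$, the policy evaluates only $Re_1$. Otherwise, let $n$ be the largest power of two not exceeding $m/12$.

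1. Start with $y=0$. For $k=1,2,4,\dots,n$, take $k$ unused coordinates. For each, evaluate $y\pm\frac R2e_i$ and let $s_i$ be the sign with the lower cost. Replace $y$ by $\frac{R}{2\sqrt k}\sum_is_ie_i$.
2. Take $n$ unused coordinates. For each, evaluate $y\pm\frac R2e_i$ and let $s_i$ be the sign with the higher objective value. Evaluate $y+\frac{R}{2\sqrt n}\sum_is_ie_i$.

This policy makes $O(d)$ evaluations, uses only comparisons, and fits no model.

**Theorem 3.** *There is a constant $C$, depending only on $R$, $K_f$ and $K_c$, with the following property. If $B\ge C(\sigma^2+\tau^2)/\sigma^4$, then in every dimension the policy $\pi$ above satisfies*

$$C^{-1}\sqrt m\le V_d^\pi(B)\le V_d^*(B)\le V_d^{\rm known}(B)\le C\sqrt m,$$

*while every cost-agnostic policy has value at most $C\sqrt B$.*

With an overhead, cost learning thus still gains a factor of order $c_0^{-1/2}$ once $d\ge B/c_0$.

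### 4.3 Descending at the Optimal Speed

The doubling descent discards its old offsets and so loses a constant factor. To approach the limit in Proposition 1(a), we retain them.

Take disjoint blocks $J_0,J_1,\dots$ of sizes $k_j=\lceil\lambda^j\rceil$. Starting from $y_0=0$, set

$$G_j=\sum_{i\in J_j}\partial_ig(y_j)\,e_i,\qquad y_{j+1}=\alpha y_j-\delta\frac{G_j}{|G_j|}.\tag{2}$$

This is normalized block gradient descent on the log-cost, with growing blocks and a small pull toward the origin.

**Proposition 3.** *For every $0<s<\chi^{-1/2}$, there are $\delta\in(0,\frac12)$, $\alpha\in(0,1)$, $\lambda>1$ and $C<\infty$ such that, for all $\sigma\le1$,*

$$\mathbb E\sum_{j\ge0}(k_j+1)\,c(y_j)\le\frac{2e^{C\sigma}}{s^2\sigma^2}.$$

*All iterates have norm at most $\delta/\sqrt{1-\alpha^2}$ and coordinates of absolute value at most $\delta$.*

## 5 Conclusion

In high dimension, the normalized optimal value of budgeted BO under isotropic GP priors is the probability of lowering costs quickly enough to avoid running out of budget. This probability has a sharp threshold at a budget independent of the dimension. Above it, not knowing the costs loses almost nothing, while ignoring them loses almost everything.

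The results have limitations. Theorem 1 is asymptotic and uses the growing range of a log-GP. Theorem 3 shows what remains when costs are bounded below, but only up to constants. The near-optimal policy in Theorem 1 maximizes a posterior mean globally, and we do not claim that it is computationally efficient. The exact critical constant for Matérn kernels remains open. So does the performance of EI-PUC and of repeatedly re-solved look-ahead in this regime: Corollary 1 bounds the truncated value, not the value of the receding-horizon policy built from it.

## Appendix A: Gaussian Preliminaries

In the analysis, policies continue after the budget is exhausted, and we bound the probability that their total cost fits within it. We use the standard fact that a GP conditioned on adaptively chosen observations has the usual posterior, with the query locations treated as fixed.

We also use two concentration bounds (Boucheron et al., 2013, Chapter 5). If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then

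$$\mathbb Ee^{-tF}\le e^{-t\,\mathbb EF+t^2/2}.\tag{3}$$

Moreover, $\operatorname{Var}(\max f)\le1$. Since $f(0)$ is standard normal, every event $S$ satisfies

$$\big|\mathbb E[(\max f-f(0))\mathbf 1_S]-M_d\,\mathbb P(S)\big|\le2.\tag{4}$$

**Innovations.** Let $X$ be a centered GP queried adaptively at $x_0,x_1,\dots$. Build the Cholesky factor $L$ of the prior covariance matrix of these points row by row. Then

$$X(x_n)=\sum_{i\le n}L_{ni}\,\xi_i,\tag{5}$$

where $\xi_n$ is the standardized prediction error at step $n$. If the predictive variance is zero, we set column $n$ of $L$ to zero and draw $\xi_n$ independently. Given the past, $\xi_n$ is standard normal, so the $\xi_n$ are independent standard normal variables. Inner products of rows of $L$ are the prior covariances.

**Lemma 1.** *Every policy, including one that knows $g$, satisfies $V_d^\pi(B)\le\sqrt{2+2\,\mathbb EN_B}$. The expected improvement from its first $N$ evaluations is at most $\sqrt{2N+2}$.*

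*Proof.* Condition on $g$, any cost noise, and the policy's randomization, and apply (5) to $f$. Rows $n$ and $0$ of $L$ have squared distance $2-2K_f(|x_n|^2)\le2$. Hence

$$f(x_n)-f(0)\le\Big(2\sum_{i\le n}\xi_i^2\Big)^{1/2}.$$

The event $\{N_B\ge i\}$ is determined before $\xi_i$ is revealed, so $\mathbb E\sum_{i\le N_B}\xi_i^2=1+\mathbb EN_B$. Jensen's inequality gives both claims. ∎

**Lemma 2.** *Use the setting of Section 4.1, and let $\mathcal H$ denote the earlier observations. These may be linear combinations of values of $g$, or of derivatives in directions from $I$, at points supported on $I$, with independent Gaussian noise allowed. Let $v$ be the prior variance of a contrast and $b_i(x)$ its prior covariance with $g(x)$, treating $y$ as fixed. Then:*

*(a) The $D_i$ are independent $N(0,v)$ variables, independent of $\mathcal H$.*

*(b) $\mathbb E[g(x)\mid\mathcal H,D]=\mathbb E[g(x)\mid\mathcal H]+\sum_{i\in J}b_i(x)D_i/v$.*

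*(c) $b_i(x)$ has the sign of $x_i$, and $|b_i(x)|/\sqrt v\ge\gamma\sigma|x_i|$.*

*(d) For $x$ supported outside $I$, the law of $g(x)$ given $\mathcal H$ depends on $x$ only through $|x|$.*

*Proof.* Differentiating the kernel gives

$$\operatorname{Cov}(g(x),\partial_ig(y))=\sigma^2\kappa(|x-y|^2)(x_i-y_i),\tag{6}$$

and, whenever $x_i=y_i$,

$$\operatorname{Cov}(\partial_jg(x),\partial_ig(y))=\sigma^2\kappa(|x-y|^2)\,\mathbf 1_{\{i=j\}}.$$

Derivative contrasts are therefore uncorrelated with each other and with all earlier queries. They have $v=\sigma^2\kappa(0)$ and $b_i(x)=\sigma^2\kappa(|x-y|^2)x_i$.

For a wide contrast, reflection in coordinate $i$ preserves the prior and changes the sign of the noiseless part of $D_i$. It fixes all earlier queries and all other contrasts. The same covariances thus vanish. Gaussian conditioning now gives (a) and (b) in both cases.

For derivative contrasts, (c) follows from $|x-y|\le2R$. For wide contrasts, $v\le2(\sigma^2+\tau^2)$ and

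$$b_i(x)=\sigma^2\big[K_c(\rho-Rx_i)-K_c(\rho+Rx_i)\big],\qquad\rho=|x-y|^2+R^2/4.$$

Both arguments are squared distances within the ball, so they lie in $[0,4R^2]$. The mean value theorem gives the required sign and $|b_i(x)|\ge\sigma^2R\kappa(4R^2)|x_i|$.

Finally, let $x$ be supported outside $I$ and $x'$ on $I$. Then $|x-x'|^2=|x|^2+|x'|^2$, and $x_j=0$ for $j\in I$. By the kernel formula and (6), the covariances of $g(x)$ with earlier queries depend only on $|x|$. This proves (d). ∎

**Implementing derivative contrasts.** Evaluate $\sqrt{1-h^2/R^2}\,y+he_i$, which lies in the ball because $y_i=0$. Subtract $g(y)$ from its log-cost and divide by $h$.

Each policy below uses finitely many such quotients. The signs and normalizations applied to them are continuous at almost every realization of the exact derivatives. Since $g$ is continuously differentiable, induction over the blocks shows that the points and the total cost converge almost surely, as $h\to0$, to those of an idealized policy. That policy observes $\partial_ig(y)$ exactly and pays $c(y)$ for it. Offsets built from signs coincide with their idealized versions with probability tending to one.

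In particular, if an infinite idealized descent has total cost $T$, then truncating it and letting $h\to0$ gives

$$p(B)\ge\mathbb P(T<B).\tag{7}$$

## Appendix B: Proof of Proposition 1

By conditioning on the objective and on any private randomization, it suffices to consider deterministic policies that use only cost data.

**Part (a).** By (5) and the Cauchy–Schwarz inequality, $g(x_n)\ge-\sigma(\sum_{i\le n}\xi_i^2)^{1/2}$. Exponentiate and sum over $n=1,\dots,N$.

**Part (b).** We use the Gaussian isoperimetric inequality in the plane: if a closed set has standard Gaussian measure $\Phi(a)$, then its closed $t$-neighborhood has measure at least $\Phi(a+t)$.

Fix a policy. By (5), its run is a Borel function of $\xi=(\xi_0,\dots,\xi_N)$, and its $n$th point is a function $x_n(\xi_{<n})$. Let $S$ be a compact subset of the set of $\xi$ for which $N_B\ge N$. Define

$$m_n(w_0,\dots,w_n)=\Phi^{-1}\Big(\mathbb P\big((w_0,\dots,w_n,\xi_{n+1},\dots,\xi_N)\in S\big)\Big),$$

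and let $m_{-1}=\Phi^{-1}(\mathbb P(\xi\in S))$. These extended-real functions are upper semicontinuous because $S$ is closed.

We build a new policy that feeds modified innovations $\xi'$ to the old one. Set $t_{-1}=t$. At step $n=0,\dots,N$, it evaluates $x_n(\xi'_{<n})$ and computes the true innovation $\xi_n$. It then chooses $v_n$ to maximize

$$m_n(\xi'_{<n},\xi_n+v)+\sqrt{t_{n-1}^2-v^2}\qquad\text{over }|v|\le t_{n-1}.$$

Upper semicontinuity and compactness provide a measurable maximizer. Set $\xi_n'=\xi_n+v_n$ and $t_n=(t_{n-1}^2-v_n^2)^{1/2}$.

Given the past, the closed set $\{(a,b)\in\mathbb R^2:b\le m_n(\xi'_{<n},a)\}$ has Gaussian measure $\Phi(m_{n-1}(\xi'_{<n}))$. Its $t_{n-1}$-neighborhood is contained in

$$\Big\{(a,b):b\le\max_{|v|\le t_{n-1}}\Big[m_n(\xi'_{<n},a+v)+\sqrt{t_{n-1}^2-v^2}\Big]\Big\}.$$

Isoperimetry therefore gives

$$\mathbb E\big[\Phi(m_n(\xi'_{\le n})+t_n)\mid\xi_{<n}\big]\ge\Phi\big(m_{n-1}(\xi'_{<n})+t_{n-1}\big).$$

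At the last step, $\Phi(m_N(\xi')+t_N)=\mathbf 1_{\{\xi'\in S\}}$. Hence $\mathbb P(\xi'\in S)\ge\Phi(m_{-1}+t)$.

The true and simulated runs visit the same points, so they have the same matrix $L$. Since $|\xi-\xi'|\le t$, each true log-cost exceeds its simulated value by at most $\sigma t$. On $\{\xi'\in S\}$, the true total cost is thus at most $e^{\sigma t}B$. Take the supremum over compact $S$ and over policies. ∎

## Appendix C: Proof of Proposition 2

Let $x=u+z$ and

$$Y=\frac1{\sqrt{kv}}\sum_{i\in J}|D_i|.$$

By Lemma 2(b) and (c), conditioning on $D$ lowers the posterior mean at $x$ by at least $\gamma\sigma\eta Y$. It cannot increase the posterior variance.

Fix $i\in J$ and let $F_{\mathcal H}(r)=\mathbb E[e^{g(re_i)}\mid\mathcal H]$. Since $f$ is independent of all cost data, Lemma 2(d) gives

$$\mathbb E[e^{g(x)}\mid\mathcal H,D,f]\le F_{\mathcal H}(|x|)\,e^{-\gamma\sigma\eta Y}.$$

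The pair $(|x|,Y)$ is a function of $(D,f)$, which is independent of $\mathcal H$. Also, $\mathbb EF_{\mathcal H}(r)=e^{\sigma^2/2}$ for each $r$. Therefore

$$\mathbb Ee^{g(x)}\le e^{\sigma^2/2}\,\mathbb Ee^{-\gamma\sigma\eta Y}.$$

The variable $Y$ is a 1-Lipschitz function of the standard Gaussian vector $D/\sqrt v$, and $\mathbb EY=\sqrt{2k/\pi}\ge\sqrt{k/2}$. The variance explained by the contrasts cannot exceed the prior variance, so

$$\gamma^2\sigma^2\eta^2\le\sum_{i\in J}b_i(x)^2/v\le\sigma^2.$$

Applying (3) with $t=\gamma\sigma\eta\le\sigma$ proves the claim. ∎

## Appendix D: Proof of Proposition 3

Let $r=\delta/\sqrt{1-\alpha^2}$. The steps in (2) have disjoint supports. Thus $|y_j|^2=r^2(1-\alpha^{2j})$, and no coordinate exceeds $\delta$ in absolute value. For $1\le l\le j$,

$$\langle y_j,G_{j-l}\rangle=-\delta\alpha^{l-1}|G_{j-l}|,$$

$$|y_j-y_{j-l}|^2\le r^2\big[(1-\alpha^l)^2+1-\alpha^{2l}\big]=2r^2(1-\alpha^l)\le\frac{2l\delta^2}{1+\alpha}.$$

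Define

$$Z_i=\frac{|G_i|}{\sigma\sqrt{\kappa(0)}},\qquad w_l=\frac{\delta\alpha^{l-1}}{\sqrt{\kappa(0)}}\,\kappa\Big(\frac{2l\delta^2}{1+\alpha}\Big).$$

The idealized descent uses only gradients, so we may apply Lemma 2 with the earlier gradients as the history. The $Z_i$ are then independent norms of standard Gaussian vectors of dimensions $k_i$. Given $G_0,\dots,G_{j-1}$, the variable $g(y_j)$ is Gaussian with variance at most $\sigma^2$ and mean

$$\sum_{l=1}^j\frac{\kappa(|y_j-y_{j-l}|^2)}{\kappa(0)}\langle y_j,G_{j-l}\rangle\le-\sigma\sum_{l=1}^jw_lZ_{j-l}.$$

By (3),

$$\mathbb Ec(y_j)\le\exp\Big(-\sigma\sum_{l=1}^jw_l\,\mathbb EZ_{j-l}+\frac{\sigma^2}{2}\Big(1+\sum_{l\ge1}w_l^2\Big)\Big).\tag{8}$$

The last series converges because $\alpha<1$.

Let $n_j=\sum_{i\le j}(k_i+1)$. As $j\to\infty$, we have $n_j\sim\lambda^j/(1-1/\lambda)$ and $\mathbb EZ_j\sim\lambda^{j/2}$. Fatou's lemma gives

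$$\liminf_{j\to\infty}\frac{1}{\sqrt{n_j}}\sum_{l=1}^jw_l\,\mathbb EZ_{j-l}\ge s_*:=\sqrt{1-1/\lambda}\,\sum_{l\ge1}w_l\lambda^{-l/2}.$$

Suppose that $s<s_*$. Then (8) implies $\mathbb Ec(y_j)\le e^{C\sigma-s\sigma\sqrt{n_j}}$ for all $j$ and all $\sigma\le1$, with $C$ independent of $\sigma$. Consequently,

$$\mathbb E\sum_j(k_j+1)c(y_j)\le e^{C\sigma}\int_0^\infty e^{-s\sigma\sqrt t}\,dt=\frac{2e^{C\sigma}}{s^2\sigma^2}.$$

It remains to choose parameters with $s_*>s$. Put $\beta=1/\mathbb E[1/A]$ and $\lambda=e^{2\beta\delta^2}$. Let first $\alpha\to1$ and then $\delta\to0$. Dominated convergence and a Riemann sum give

$$s_*\to\sqrt{\frac{2\beta}{\kappa(0)}}\int_0^\infty\kappa(\rho)e^{-\beta\rho}\,d\rho=2\sqrt{\frac{\beta}{\mathbb E[A]}}\ \mathbb E\Big[\frac1{1+\beta/A}\Big].$$

By Jensen's inequality, the last expectation is at least $1/2$. The limit is therefore at least $\sqrt{\beta/\mathbb E[A]}=\chi^{-1/2}$. ∎

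## Appendix E: Proofs of Theorem 1 and Corollary 1

Let $M(d',R')$ be the expected maximum of $f$ on a ball of dimension $d'$ and radius $R'\le R$.

**Lemma 3.**

*(a) $M_d=\Theta(\sqrt d)$.*

*(b) If $d'\le d$, $d'/d\to1$ and $R'\to R$, then $M(d',R')=M_d-o(\sqrt d)$.*

*(c) For every $\epsilon>0$ there is $P<\infty$ with the following property. For all $d\ge2$ and $R'\le R$, the ball of radius $R'$ contains a fixed design of at most $d^P$ points such that a maximizer $\hat z$ of the resulting posterior mean satisfies $\mathbb Ef(\hat z)\ge M(d,R')-\epsilon\sqrt d$.*

*Proof.* Let $X$ be a continuous centered GP, with canonical metric $\varrho(x,x')=\|X(x)-X(x')\|_{L^2}$ and packing numbers $\mathcal N(\cdot)$. Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) states that

$$\mathbb E\sup_{\varrho(x,x')\le t}|X(x)-X(x')|\le C\int_0^t\sqrt{\ln\mathcal N(s)}\,ds.$$

Suppose $\varrho(x,x')\le\sqrt{\kappa_f(0)}\,|x-x'|$ on the ball. Then $\mathcal N(s)\le(1+2R\sqrt{\kappa_f(0)}/s)^d$, so

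$$\mathbb E\sup_{\varrho(x,x')\le t}|X(x)-X(x')|\le\omega(t)\sqrt d,\tag{9}$$

where $\omega$ is finite, does not depend on $d$, and tends to zero at zero. This applies to $f$, since $2-2K_f(\rho)\le\kappa_f(0)\rho$. It also applies to $f$ minus its posterior mean under any fixed design.

*(a)* The upper bound is (9) with $t=\sqrt2$. For the lower bound, take $x=R\nabla f(0)/|\nabla f(0)|$. Conditioning on $\nabla f(0)$ and using the analogue of (6) gives

$$\mathbb Ef(x)\ge\frac{R\kappa_f(R^2)}{\sqrt{\kappa_f(0)}}\sqrt{d/2}.$$

*(b)* Choose a uniformly random $d'$-dimensional subspace, independently of $f$. Project a maximizer of $f$ onto it and scale the result by $R'/R$. Given $f$, the expected displacement is at most

$$t_d=R\sqrt{1-d'/d}+R-R'=o(1).$$

We may assume $t_d>0$. Let $\Omega$ be the largest change of $f$ between points at distance at most $t_d$. By subdividing a segment, a displacement of length $\ell$ changes $f$ by at most $(1+\ell/t_d)\Omega$. Isotropy and (9) give $M_d-M(d',R')\le2\,\mathbb E\Omega=o(\sqrt d)$.

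*(c)* Let $A$ be the mixing variable of $K_f$. Define elements of $L^2$ by $\psi_q(t)=e^{-At^2}(2At^2)^{q/2}/\sqrt{q!}$, and set

$$\phi(x)=\bigoplus_{q\ge0}\psi_q(|x|)\otimes(x/|x|)^{\otimes q},$$

where only the term $q=0$ is present at $x=0$. Expanding the exponential shows that $\langle\phi(x),\phi(x')\rangle=K_f(|x-x'|^2)$.

The curve $t\mapsto(\psi_q(t))_{q\ge0}$ is continuous on $[0,R]$, so its image is compact. Given $\theta>0$, the image therefore lies within distance $\theta$ of a space $\bigoplus_{q\le Q}W_q$, with each $W_q$ finite-dimensional. Neither $Q$ nor the $W_q$ depend on $d$. Hence every $\phi(x)$ is within $\theta$ of

$$\bigoplus_{q\le Q}W_q\otimes(\mathbb R^d)^{\otimes q},$$

a space of dimension $n\le C_\theta d^Q$.

Select $2n$ points successively, each maximizing the current posterior variance. Let $\bar v$ be the largest posterior variance that remains. The determinant of their Gram matrix is the product of the selected variances, so it is at least $\bar v^{2n}$.

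The $n$ largest eigenvalues of this matrix sum to at most its trace, $2n$. The other $n$ sum to the least total squared distance of the selected features from an $n$-dimensional space, which is at most $2n\theta^2$. The arithmetic–geometric mean inequality gives

$$\bar v^{2n}\le2^n(2\theta^2)^n,$$

so $\bar v\le2\theta$.

The difference between $f$ and its posterior mean vanishes at the design points. By (9), its expected supremum norm is at most $\omega(\sqrt{2\theta})\sqrt d$. Maximizing the posterior mean loses at most twice this amount. Choose $\theta$ small enough, and then $P$ with $2C_\theta d^Q\le d^P$ for all $d\ge2$. ∎

### Proof of Theorem 1

**Upper bound.** Split according to whether $N_B\ge N$. Lemma 1 and (4) give

$$V_d^*(B)\le\sqrt{2N+2}+p_N(B)M_d+2.$$

Divide by $M_d$, let $d\to\infty$, and then let $N\to\infty$.

**Positivity.** Run the doubling descent from the origin, with derivative contrasts and first block size $k$. By (1), (7) and Markov's inequality, every $B>0$ satisfies

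$$p(B)\ge\mathbb P\big(k\,c(0)\le B/3\big)-3\Lambda(k)/B.$$

The first term is $e^{-O(\ln^2k)}$, while $\Lambda(k)=e^{-\Omega(\sqrt k)}$. The right side is positive for large $k$. In particular, $p(B-)\ge p(B/2)>0$.

**Lower bound.** Fix $0<B'<B$ and $\epsilon>0$, and put $\Delta=(B-B')/4$. Choose $k$ with $\Lambda(k)\le\epsilon\Delta$, and then $N$ with $kB'/N\le\Delta$. Since $p_N(B')\ge p(B')$, there is a deterministic cost-only policy, in some dimension $d_0$, that completes $N$ evaluations within budget $B'$ with probability at least $p(B')-\epsilon$.

For large $d$, use three phases.

1. Run this policy for $N$ evaluations in the first $d_0$ coordinates. Let $y$ be the cheapest of these points.
2. Run the doubling descent from $y$, with derivative contrasts and first block size $k$. Stop after the first block of size at least $\sqrt d$. From that block, form an offset $u$ of length $\eta=d^{-1/8}$.
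3. There remain $d'\ge d-d_0-4\sqrt d$ unused coordinates. On the ball of radius $R'=\sqrt{R^2-\eta^2}$ in these coordinates, apply Lemma 3(c) to $z\mapsto f(u+z)$. Evaluate the design and then $\hat x=u+\hat z$.

We first bound the idealized cost. If Phase 1 costs at most $B'$, then $c(y)\le B'/N$, so the first block of Phase 2 costs at most $\Delta$. By (1), the rest of Phase 2 costs more than $\Delta$ with probability at most $\epsilon$. By Proposition 2, the expected cost of Phase 3 is at most

$$(d^P+1)\exp\big(\sigma^2-\gamma\sigma d^{1/8}/\sqrt2\big)=o(1).$$

The idealized total is therefore at most $B'+3\Delta<B$ with probability at least $p(B')-2\epsilon-o(1)$. For each $d$, choose the difference step $h$ small enough, as in Appendix A. The event $S$ that the actual policy finishes within budget then satisfies

$$\mathbb P(S)\ge p(B')-3\epsilon-o(1).$$

The actual offset depends only on $g$. By independence and stationarity, $f(u+\cdot)$ has the prior law on the slice. Lemma 3(b) and (c) give $\mathbb E[\max f-f(\hat x)]\le\epsilon\sqrt d+o(\sqrt d)$. Using (4),

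$$V_d^*(B)\ge\mathbb E\big[(f(\hat x)-f(0))\mathbf 1_S\big]\ge M_d\,\mathbb P(S)-2-\epsilon\sqrt d-o(\sqrt d).$$

Divide by $M_d=\Theta(\sqrt d)$. Let $d\to\infty$, then $\epsilon\to0$, and finally $B'\uparrow B$. A monotone function has at most countably many discontinuities, which gives the last assertion. ∎

### Proof of Corollary 1

Theorem 1 and Lemma 3(a) give $V_d^*(B)=\Theta(\sqrt d)$. Lemma 1 gives the bound on $V_{d,N}$.

A policy that knows $g$ obtains $\lceil\sqrt d\rceil$ derivative contrasts at the origin for free. It can go directly to Phase 3, which fits within any fixed budget with probability $1-o(1)$. Hence $V_d^{\rm known}(B)/M_d\to1$.

For a cost-agnostic policy, condition on its sequence of points. The average $\bar g_n=n^{-1}\sum_{i=1}^ng(x_i)$ is centered Gaussian with variance at most $\sigma^2$. By the arithmetic–geometric mean inequality, $N_B\ge n$ implies $\bar g_n\le\ln(B/n)$. For $n>B$, it follows that

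$$\mathbb P(N_B\ge n)\le\mathbb P(Be^{\sigma\xi}\ge n),$$

where $\xi$ is standard normal. Summing over $n$ gives $\mathbb EN_B\le B+Be^{\sigma^2/2}\le2Be^{\sigma^2/2}$. Now apply Lemma 1. ∎

## Appendix F: Proof of Theorem 2

Take the supremum over $d$ in Proposition 1(b), and let $N\to\infty$. This gives

$$p(e^{\sigma t}B)\ge\Phi\big(\Phi^{-1}(p(B))+t\big).\tag{10}$$

**Part (a).** Proposition 1(a) with $N=1$ shows that $p(B)\to0$ as $B\to0$. Positivity of $p$ and (10) show that $p(B)\to1$ as $B\to\infty$. Hence $0<B^*<\infty$.

For $0<t'<t$, we have $p(e^{\sigma(t-t')}B^*)\ge1/2$ and $p(e^{-\sigma(t-t')}B^*)<1/2$. Applying (10) with $t'$ gives

$$p(e^{\sigma t}B^*)\ge\Phi(t'),\qquad p(e^{-\sigma t}B^*)\le\Phi(-t').$$

Let $t'\uparrow t$.

**Part (b).** Fix $b<2$ and choose $T$ with $\int_0^Te^{-\sqrt t}\,dt>b$. Let $N=\lfloor T/\sigma^2\rfloor$. By the strong law of large numbers, almost surely as $\sigma\to0$,

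$$\max_{n\le N}\ \sigma^2\Big|\sum_{i\le n}\xi_i^2-n\Big|\to0.$$

It follows that

$$\sigma^2\sum_{n=1}^Ne^{-\sigma\sqrt{\xi_0^2+\dots+\xi_n^2}}\to\int_0^Te^{-\sqrt t}\,dt>b.$$

Proposition 1(a) gives $p(b/\sigma^2)\le p_N(b/\sigma^2)\to0$. Thus $\liminf\sigma^2B^*\ge2$.

For any $R$, the doubling descent from the origin with first block size one has expected cost at most $e^{\sigma^2/2}+\Lambda(1)=O(\sigma^{-2})$. By (7) and Markov's inequality, $B^*=O(\sigma^{-2})$.

Now fix $b>2\chi$ and choose $s<\chi^{-1/2}$ with $2/s^2<b$. For all sufficiently large $R$, the descent of Proposition 3 stays in the ball. By (7),

$$p(b/\sigma^2)\ge1-\frac{2e^{C\sigma}}{s^2b}.$$

For small $\sigma$, this exceeds a fixed $q\in(0,1/2)$. By (10), $B^*\le e^{\sigma|\Phi^{-1}(q)|}\,b/\sigma^2$. Hence $\limsup_{\sigma\to0}\sigma^2B^*\le b$.

**Part (c).** Proposition 1 applies to cubes, and each cube contains a ball of radius $1/2$. Part (a) and the lower bound therefore carry over. The iterates in Proposition 3 have coordinates of absolute value at most $\delta<1/2$. They and the evaluations used for their difference quotients stay in the cube when $h$ is small. The last argument of part (b) thus applies to every $b>2\chi$. ∎

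## Appendix G: Proof of Theorem 3

All constants below depend only on $R$, $K_f$ and $K_c$. Since $\sigma\le1$, the hypothesis implies $B\ge C$.

**Upper bounds.** Every policy has value at most $M_d=O(\sqrt d)$. If $c_0>0$, then $N_B\le B/c_0$, and Lemma 1 gives the bound $O(\sqrt{B/c_0})$.

For cost-agnostic policies, repeat the proof of Corollary 1 with $g(x_i)+\tau\varepsilon_i$ in place of $g(x_i)$. The variance is at most $2$, and the overhead only reduces $N_B$. Their value is therefore $O(\sqrt B)$.

**Lower bound for $m<12$.** For large $C$, the evaluation at $Re_1$ fits within the budget with probability at least $1/2$, independently of $f$. Its expected improvement is a positive constant.

**Lower bound for $m\ge12$.** Here $n\ge m/24$. The policy uses at most $3n\le d$ coordinates and makes at most $6n$ evaluations. Its total overhead is at most $6nc_0\le B/2$.

Step 1 is the doubling descent with wide contrasts, because comparing two costs reveals the sign of the contrast. Step 2 uses the last offset for $2n+1\le4n$ evaluations, all covered by Proposition 2. By (1), the expected cost apart from overhead is at most

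$$e^{\tau^2/2}\big(2e^{\sigma^2/2}+\Lambda(1)\big)=O\Big(\frac{\sigma^2+\tau^2}{\sigma^4}\Big).$$

For large $C$, Markov's inequality shows that the policy finishes within budget with probability at least $27/28$.

Condition on the final offset $y$, which is independent of $f$. Apply Lemma 2 to $f$, with an empty history and the $n$ noiseless wide contrasts of Step 2. Let $\zeta_1,\dots,\zeta_n$ be these contrasts after standardization, and let $\hat x$ be the final point. Given the contrasts, $f(\hat x)-f(0)$ is Gaussian with mean at least

$$c_1Y,\qquad Y=n^{-1/2}\sum_i|\zeta_i|,$$

for a constant $c_1>0$. Here we used that $f(0)$ is uncorrelated with every contrast.

Since $\mathbb EY=\sqrt{2n/\pi}$ and $\mathbb EY^2\le n$, the Paley–Zygmund inequality gives

$$\mathbb P(Y\ge\mathbb EY/2)\ge\frac1{2\pi}>\frac17.$$

A Gaussian variable is at least its mean with probability at least $1/2$. Hence $f(\hat x)-f(0)\ge c_1\sqrt{n/(2\pi)}$ with probability at least $1/14$. This improvement is obtained within budget with probability at least $1/14-1/28=1/28$. The improvement is always nonnegative, so

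$$V_d^\pi(B)\ge\frac{c_1}{28}\sqrt{\frac n{2\pi}}\ge C^{-1}\sqrt m$$

for $C$ large enough. ∎
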